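# The Mean Preconditioner of the Quasi-Natural Gradient Method: An Exact Formula and a Sharp Memory Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-natural gradient (QNG) method approximates the Fisher matrix by keeping the last $l$ factors of a matrix product. Each retained factor was computed from factors that have since been deleted. We ask which preconditioner this feedback produces. For Gaussian scores and vanishing damping we find its exact limiting law. Its mean is the average of the identity and $l$ randomly damped inverse Fishers. Hence QNG improves the condition number by at most $l+1$, and this factor is sharp. The possible spectra of the mean fill an explicit polytope. A nonasymptotic form of the barrier holds for non-Gaussian, dependent scores. On spiked least squares, the normalized risk of QNG grows without bound with the spike, however the damping and step size parameters are tuned. It stays bounded for a sliding window with the same memory.

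**Key words.** natural gradient, limited-memory methods, Fisher information matrix, random projections

**AMS subject classifications.** 90C06, 90C53, 60B20, 62L20

## 1. Introduction

Stochastic natural gradient methods minimize a risk $F:\mathbb R^n\to\mathbb R$ by iterations of the form

$$\theta_{t+1}=\theta_t-\eta_tV_t^{-1}\nabla F(\theta_t;\mathcal S_t),\tag{1.1}$$

where $\mathcal S_t$ is a minibatch and $V_t$ estimates the Fisher matrix $B$. A standard estimate is the moving average

$$V_{t+1}=(1-c_v)V_t+c_vv_tv_t^T,\tag{1.2}$$

where the score vector $v_t$ has mean zero and covariance $B$.

When only $l$ vectors can be stored, the obvious approximation keeps the last $l$ terms of the sum generated by (1.2). We call this the *sliding window*. The QNG method of He, Zheng, Zhou, and Chen [9] instead writes a square root of $V_t$ as a product and keeps the last $l$ factors.

The two approximations agree when the memory first fills. After that they separate, because QNG stores each score in coordinates defined by factors that are later deleted. The convergence theory in [9] uses only eigenvalue bounds and does not see this effect. It leaves open a basic question: *which matrix does QNG apply to the gradient in the long run?*

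For Gaussian scores and small damping, we show that the normalized preconditioner has mean

$$\bar H=\frac1{l+1}\Big(I+\sum_{j=1}^l\mathbb E\,(I+\sigma_jB)^{-1}\Big),\tag{1.3}$$

where the positive random numbers $\sigma_j$ have an explicit density. On average, QNG is therefore one part gradient descent and $l$ parts damped natural gradient descent.

The identity term limits the improvement in conditioning to a factor $l+1$. If $B$ has $k\le2l+1$ equal dominant eigenvalues, they are attenuated by at most $4(l+1)/(k+2)$. Shortage of memory does not explain this, since a sliding window with $l=k+4$ neutralizes such eigenvalues however large they are.

Section 2 rewrites the QNG recursion. Section 3 proves (1.3), determines the possible spectra, and gives a nonasymptotic bound. Section 4 compares the risks of the two methods. Earlier work is discussed in section 5, and section 6 closes the paper.

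*Notation.* We write $P_W$ for the orthogonal projector onto the column space of $W$. For a matrix with positive eigenvalues, $\kappa$ is the ratio of the largest to the smallest. The set of $n\times l$ matrices with orthonormal columns is $\mathbb V_l$, and $dU$ is its uniform probability measure. The history through iteration $t$ is $\mathcal F_t$.

## 2. The algorithm and its stored factors

**2.1. Two limited-memory iterations.** QNG takes a memory $l\ge1$ and a damping parameter $s\in(0,1)$, called $s_f$ in [9]. It sets $c_v=1-s^{1/l}$ and uses $\tilde V_t=\tilde A_t\tilde A_t^T$ in (1.1), where

$$\tilde A_t=K_{t-l}\cdots K_{t-1},\qquad q_t=\tilde A_t^{-1}v_t,\qquad K_t=\big((1-c_v)I+c_vq_tq_t^T\big)^{1/2}.\tag{2.1}$$

The sliding window uses

$$\hat V_t=sI+\sum_{j=1}^lc_v(1-c_v)^{j-1}v_{t-j}v_{t-j}^T.\tag{2.2}$$

Factors and terms with nonpositive indices are omitted. Scalars can be absorbed into the step size, so we study

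$$H_t=s\tilde V_t^{-1},\qquad 0\prec H_t\preceq I.$$

**2.2. Normalized form.** Put

$$\omega=\frac{c_v}{(1-c_v)s},\qquad p_t=\sqrt{\frac{c_v}{1-c_v}}\,q_t,\qquad z_t=\frac{p_t}{1+\sqrt{1+\|p_t\|^2}},$$

and let $L_t=(I+p_tp_t^T)^{1/2}=I+p_tz_t^T$. For $t>l$, (2.1) becomes

$$A_t=L_{t-l}\cdots L_{t-1},\qquad p_t=\sqrt\omega\,A_t^{-1}v_t,\qquad H_t=(A_tA_t^T)^{-1}.\tag{2.3}$$

Small damping means large $\omega$. The values $l=5$ and $s=10^{-1},10^{-2},10^{-3}$ used in [9] give $\omega\approx6,\ 150,\ 3000$.

The first lemma identifies the vectors that QNG effectively remembers.

**Lemma 2.1.** *Fix $t>2l$. For $t-l\le j\le t$ let $x_j=L_{t-l}\cdots L_{j-1}p_j$, so that $x_{t-l}=p_{t-l}$. Put $X=[x_{t-l},\dots,x_{t-1}]$ and $Y=[X,x_t]$. Then*

$$A_t=I+\sum_{j=t-l}^{t-1}x_jz_j^T,\qquad H_t=(I+XX^T)^{-1},\qquad H_{t+1}=L_{t-l}(I+YY^T)^{-1}L_{t-l}.$$

*Moreover, $\|x_j\|\le\sqrt\omega\,\|v_j\|$ and $x_j-\sqrt\omega\,v_j\in\operatorname{span}\{p_{t-2l},\dots,p_{t-l-1}\}$.*

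The proof is in Appendix A.

## 3. The mean preconditioner

**3.1. The limiting law.** We begin with the regime of small damping.

*Assumption 1.* The integers $n>2l$ and the matrix $B\succ0$ are fixed. We consider a sequence of runs with $s\to0$, observed at iterations $t\to\infty$, with no relation between the two rates. For each fixed $j\ge1$ and each bounded continuous $\psi$,

$$\mathbb E[\psi(v_{t-j})\mid\mathcal F_{t-j-1}]\to\int\psi\,dN(0,B)\quad\text{in probability}.$$

In full-batch linear regression with Gaussian likelihood, the scores are exactly i.i.d. $N(0,B)$. For other models, $v_t$ is a sum of $b$ centered scores divided by $\sqrt b$. The assumption then describes large minibatches near a limit point of the iterates.

As $s\to0$, the recursion turns into the following Markov chain on $\mathbb V_l$. From $U=[u_1,\dots,u_l]$, draw $v\sim N(0,B)$ and move to

$$[u_2,\dots,u_l,u],\qquad u=\frac{(I-UU^T)v}{\|(I-UU^T)v\|}.\tag{3.1}$$

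Call its kernel $\mathcal K$, and write $\Delta(U)=\det(U^TB^{-1}U)$.

**Lemma 3.1.** *Let $n>2l$. The probability measure $\pi(dU)\propto\Delta(U)^{-(n-l-1)/2}dU$ is invariant for $\mathcal K$. Moreover, $\mathcal K^m(U,\cdot)\to\pi$ in total variation, uniformly in $U$.*

The proof is in Appendix B.

**Theorem 3.2.** *Under Assumption 1, $H_t$ converges in distribution to $I-P_W$, where $W\in\mathbb R^{n\times l}$ has density proportional to*

$$\det(W^TW)^{-(l+1)/2}\exp\big(-\tfrac12\operatorname{tr}W^TB^{-1}W\big).\tag{3.2}$$

*The mean $\mathbb EH_t$ converges to the matrix $\bar H$ in (1.3), where $0<\sigma_1<\dots<\sigma_l$ have density proportional to*

$$\prod_{j<j'}(\sigma_{j'}-\sigma_j)\prod_{j=1}^l\det(I+\sigma_jB)^{-1/2}.\tag{3.3}$$

*Proof.* We first identify the limit. Put $u_j=p_j/\sqrt{1+\|p_j\|^2}$. Then $L_j^{-1}=(I-u_ju_j^T)^{1/2}$, and (2.3) reads

$$u_t=\frac{y_t}{\sqrt{\omega^{-1}+\|y_t\|^2}},\qquad y_t=L_{t-1}^{-1}\cdots L_{t-l}^{-1}v_t.\tag{3.4}$$

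These formulas extend to states $(u_{t-l},\dots,u_{t-1})$ in the compact product of $l$ closed unit balls, and to $\omega^{-1}=0$. They are jointly continuous in the state, $v_t$, and $\omega^{-1}$ wherever $y_t\ne0$. The matrix multiplying $v_t$ fixes a subspace of dimension at least $n-l$. Thus $y_t\ne0$ almost surely for an independent Gaussian input.

When $\omega^{-1}=0$, each new $u_j$ is a unit vector and its factor is the projector $I-u_ju_j^T$. If the latest $i\le l$ vectors are orthonormal, their projectors commute, so the next vector is orthogonal to all $i$ of them. From any state, the limiting recursion therefore enters $\mathbb V_l$ after $l$ steps and then follows (3.1).

Let $\mu$ be a subsequential limit of the laws of the state at time $t$, and fix $m$. Along a further subsequence, the state at time $t-m-l$ converges in law. By Assumption 1, the next $m+l$ inputs converge jointly with it to i.i.d. Gaussian vectors independent of it. The continuous mapping theorem gives $\mu=\mu_m\mathcal K^m$ for some law $\mu_m$ on $\mathbb V_l$. Since $m$ is arbitrary, Lemma 3.1 gives $\mu=\pi$.

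The matrix $H_t$ is a bounded continuous function of the state and equals $I-UU^T$ on $\mathbb V_l$. So its law and its mean converge to those of $I-UU^T$ with $U\sim\pi$.

Next we derive (3.2). We use the multivariate gamma integral over $l\times l$ matrices [10],

$$\int_{S\succ0}(\det S)^{a-(l+1)/2}e^{-\operatorname{tr}(MS)/2}\,dS=C_{a,l}(\det M)^{-a},\qquad M\succ0,\ a>\tfrac{l-1}2.\tag{3.5}$$

In polar coordinates $W=US^{1/2}$, Lebesgue measure is proportional to $(\det S)^{(n-l-1)/2}dS\,dU$. Integrate (3.2) over $S$ using $a=(n-l-1)/2$, which is admissible because $n>2l$. This shows that (3.2) is integrable and that its polar factor $U$ has law $\pi$.

To compute the mean, rotate so that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. By sign symmetry, the mean is diagonal, with entries $\bar h_i$. Let $G$ be an $n\times l$ standard Gaussian matrix and put

$$Z(\lambda)=\mathbb E\det(G^TBG)^{-(l+1)/2}.$$

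The law (3.2) is that of $B^{1/2}G$ reweighted by this determinant power. Since $\lambda_i\partial_{\lambda_i}\log\det(G^TBG)=(P_{B^{1/2}G})_{ii}$, we get

$$-2\lambda_i\partial_{\lambda_i}\log Z=(l+1)(1-\bar h_i).\tag{3.6}$$

Now apply (3.5) with $a=(l+1)/2$ and $M=G^TBG$, and integrate out the rows of $G$. Up to a constant independent of $\lambda$,

$$Z(\lambda)=\int_{S\succ0}\prod_{i=1}^n\det(I+\lambda_iS)^{-1/2}\,dS.$$

Passing to the eigenvalues of $S$ introduces the Vandermonde factor. So $Z$ is a constant multiple of the integral of (3.3), and

$$-2\lambda_i\partial_{\lambda_i}\log Z=\sum_{j=1}^l\mathbb E\frac{\lambda_i\sigma_j}{1+\lambda_i\sigma_j}.\tag{3.7}$$

Both differentiations under the integral are valid because the logarithmic derivatives of the integrands are bounded. Equating (3.6) and (3.7) gives (1.3). ∎

*Remarks.* As $s\to0$, the sliding window gives $s\hat V_t^{-1}\to I-P_W$ with i.i.d. Gaussian columns in $W$. Thus truncating the product reweights the window by its volume to the power $-(l+1)$. This penalizes the windows that contain directions of high curvature.

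Appendix B shows the mechanism. In equilibrium, the law of $[U,u]$ is invariant under rotations within its span. The deleted vector is therefore a uniformly random direction in that span, regardless of its curvature.

The loss occurs on typical iterations. For $B=I+(\lambda-1)ee^T$ with $\|e\|=1$, the variable $h=e^T(I-UU^T)e$ has density under $\pi$ proportional to

$$h^{(n-l)/2-1}(1-h)^{l/2-1}\big(h+(1-h)/\lambda\big)^{-(n-l-1)/2}.$$

As $\lambda\to\infty$, this law tends to $\mathrm{Beta}(1/2,l/2)$.

**3.2. The possible spectra.** For $\lambda\in(0,\infty)^n$, let $\bar h(\lambda)$ be the diagonal of $\bar H$ when $B=\operatorname{diag}(\lambda)$. Define

$$h^\star=\frac1{l+1}\,(1,1,2,2,\dots,l,l,\ l+1,\dots,l+1)\in\mathbb R^n,$$

and let $\mathcal P$ be the convex hull of its permutations.

**Theorem 3.3.** *Let $n>2l$.*

(i) *For every $\lambda$, $\bar h(\lambda)\in\mathcal P$. In particular,*

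$$\sum_{i=1}^k\bar h_i\ \ge\ \frac{\lfloor(k+1)^2/4\rfloor}{l+1},\qquad 1\le k\le2l+1.\tag{3.8}$$

(ii) *If $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_{2j}/\lambda_{2j+1}\to\infty$ for $j=1,\dots,l$, then $\bar h(\lambda)\to h^\star$.*

(iii) *Every point in the relative interior of $\mathcal P$ equals $\bar h(\lambda)$ for some $\lambda$.*

(iv) *For any $\lambda$, (3.8) tends to equality when $\lambda_1,\dots,\lambda_k$ are multiplied by a common factor tending to infinity.*

*Proof.* (i) Fix $0\le m\le l$ and $\rho\in(0,1]$. Multiplying $\sigma_1,\dots,\sigma_m$ by $\rho$ maps the ordered region injectively into itself. The Jacobian is $\rho^m$, and the Vandermonde factor is multiplied by at least $\rho^{m(m-1)/2}$. The image has probability at most one, so

$$1\ge\rho^{m(m+1)/2}\;\mathbb E\prod_{j\le m}\prod_{i\le n}\Big(\frac{1+\lambda_i\sigma_j}{1+\rho\lambda_i\sigma_j}\Big)^{1/2}.$$

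Equality holds at $\rho=1$. The derivative of the right side there is therefore nonnegative, which means

$$\sum_{j\le m}\sum_{i\le n}\mathbb E\frac{\lambda_i\sigma_j}{1+\lambda_i\sigma_j}\le m(m+1).$$

For any set $\mathcal I$ of $k$ indices, dropping the terms $j>m$ in (1.3) now gives

$$(l+1)\sum_{i\in\mathcal I}\bar h_i\ge k+km-m(m+1)=k+\sum_{j\le m}(k-2j).$$

The maximum over $m$ is $k+\sum_{j\le l}(k-2j)_+=(l+1)\sum_{i\le k}h_i^\star$. For $k\le2l+1$ this equals $\lfloor(k+1)^2/4\rfloor$. Also $\sum_i\bar h_i=n-l=\sum_ih_i^\star$. By Rado's theorem [13], these subset inequalities and this equality characterize $\mathcal P$.

(ii) Let $\tilde\sigma_1,\dots,\tilde\sigma_l$ be independent, with densities proportional to $\sigma^{j-1}\det(I+\sigma B)^{-1/2}$. These are integrable because $n>2l$. The law (3.3) is their joint law reweighted by

$$\prod_{j<j'}(1-\tilde\sigma_j/\tilde\sigma_{j'})_+\in[0,1].$$

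Up to normalization and a factor between $2^{-n/2}$ and $1$, the density of $y=\log\tilde\sigma_j$ is

$$\exp\Big(jy-\tfrac12\sum_i(y+\log\lambda_i)_+\Big).$$

This function is constant on $[-\log\lambda_{2j},-\log\lambda_{2j+1}]$. Outside that interval it decays exponentially, at rate at least $1/2$. The length of the interval tends to infinity, so $\lambda_{2j}\tilde\sigma_j\to\infty$ and $\lambda_{2j+1}\tilde\sigma_j\to0$ in probability.

It follows that $\tilde\sigma_j/\tilde\sigma_{j+1}\to0$. The weight therefore tends to one, and the same limits hold for $\sigma_j$. Hence $\mathbb E(1+\lambda_i\sigma_j)^{-1}\to\mathbf 1\{i>2j\}$, which proves (ii).

(iii) In the variables $\xi_i=\log\lambda_i$ and $y_j=\log\sigma_j$, the logarithm of the integrand (3.3) of $Z$ is

$$\sum_jy_j+\sum_{j<j'}\log(e^{y_{j'}}-e^{y_j})-\tfrac12\sum_{i,j}\log(1+e^{\xi_i+y_j}).$$

This is jointly concave on the convex set $\{y_1<\dots<y_l\}$. Marginals of log-concave functions are log-concave [12], so $\phi(\xi)=-\frac2{l+1}\log Z$ is convex. By (3.6), $\nabla\phi=\mathbf1-\bar h$.

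The range of the gradient of a finite differentiable convex function lies between the convex set $\operatorname{dom}\phi^*$ and its relative interior [14, Theorems 23.4 and 23.5]. The closure of the range of $\bar h$ is therefore convex. By (i), (ii), and permutation symmetry, it equals $\mathcal P$. The same inclusion then gives (iii).

(iv) Let $d$ be the indicator vector of $\{1,\dots,k\}$. For any $\xi'$, convexity gives

$$\langle\nabla\phi(\xi+rd)-\nabla\phi(\xi'),\ \xi+rd-\xi'\rangle\ge0.$$

Divide by $r$ and let $r\to\infty$. Since $\nabla\phi$ is bounded, $\limsup_r d^T\bar h(e^{\xi+rd})\le d^T\bar h(e^{\xi'})$. By (ii), the right side can be made arbitrarily close to $d^Th^\star$. ∎

*Remarks.* If $\lambda_1\ge\dots\ge\lambda_n$, then (1.3) gives $\bar h_1\le\dots\le\bar h_n\le1$. So (3.8) implies

$$\kappa(\bar HB)\ge\frac{\kappa(B)}{l+1}\qquad\text{and}\qquad\kappa(\bar HB)\ge\frac{k+2}{4(l+1)}\,\frac{\lambda_k}{\lambda_n}\quad(k\le2l+1).\tag{3.9}$$

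The products $\lambda_i\bar h_i$ are nonincreasing, so the improvement $\kappa(B)/\kappa(\bar HB)$ equals $\bar h_n/\bar h_1$. By (ii), its supremum over $B$ is exactly $l+1$.

**3.3. Fixed damping and general scores.** The barrier $l+1$ extends to non-Gaussian, dependent scores, provided that consecutive scores contain something new.

*Assumption 2.* There are $\beta>0$ and $\varepsilon\ge0$ with the following property. For every $t>2l$ and every $\mathcal F_{t-l-1}$-measurable subspace $\mathcal M$ of dimension at most $l+1$, with probability at least $1-\varepsilon$,

$$\operatorname{dist}\big([v_{t-l},\dots,v_t]\,a,\ \mathcal M\big)^2\ge\beta\|a\|^2\quad\text{for all }a\in\mathbb R^{l+1}.$$

This can be verified from the bulk of the spectrum alone, with no bound on the dominant eigenvalues.

**Lemma 3.4.** *Assumption 2 holds in each of the following cases.*

(a) *The scores are i.i.d. $N(0,B)$ with $B\succeq\mu I$, $\mu>0$, and $n\ge2l+2$. Here $\varepsilon\in(0,1)$ is arbitrary, and $\beta/\mu>0$ depends only on $n,l,\varepsilon$.*

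(b) *For some fixed orthogonal projector $\Pi$ and all $t$,*

$$\Pi\,\mathbb E[v_tv_t^T\mid\mathcal F_{t-1}]\,\Pi\preceq\mu I\qquad\text{and}\qquad\mathbb P(\|\Pi v_t\|^2<2\beta)\le\varepsilon_0.$$

*Here $\varepsilon=(l+1)\varepsilon_0+12(l+1)^2\mu/\beta$.*

The proof is in Appendix C.

**Theorem 3.5.** *Let Assumption 2 hold and put $\tau=\omega\beta$. For every $t>2l$,*

$$\frac1{l+1}\sum_{j=0}^l\mathbb EH_{t+j}\ \succeq\ \frac{1-l\varepsilon}{(l+1)(1+\tau^{-1/2}+\tau^{-1})}\,I.\tag{3.10}$$

*Suppose also that $\varepsilon\le1/(2l)$ and that $\mathbb E\|v_j\|^2\le M^2$ for all $j$, where $M^2\ge\beta$. Then, whatever the value of $s$,*

$$\frac1{l+1}\sum_{j=0}^l\mathbb EH_{t+j}\ \succeq\ \frac{\sqrt\beta}{6(l+1)M}\,I.\tag{3.11}$$

*Proof.* Fix a unit vector $e$, and put $h_j=e^TH_je$ and $\chi_j=z_j^Te$. Let $\mathcal E_t$ be the event in Assumption 2 for $\mathcal M=\operatorname{span}\{e,p_{t-2l},\dots,p_{t-l-1}\}$. By Lemma 2.1, on $\mathcal E_t$,

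$$\|e-Ya\|^2\ge\tau\|a\|^2\quad\text{for all }a.\tag{3.12}$$

The same holds with $X$ in place of $Y$. We will use the ridge identity

$$y^T(I+YY^T)^{-1}y=\min_a\big(\|y-Ya\|^2+\|a\|^2\big),$$

whose minimizer is $a=Y^T(I+YY^T)^{-1}y$.

First we show that deleting a factor aligned with $e$ makes $h_{t+1}$ large. We have $L_{t-l}e=e+\chi_{t-l}x_{t-l}$, and $x_{t-l}$ is the first column of $Y$. On $\mathcal E_t$, Lemma 2.1 and (3.12) give

$$h_{t+1}\ge\min_{a_1}\big(\tau(a_1-\chi_{t-l})^2+a_1^2\big)=\frac\tau{1+\tau}\,\chi_{t-l}^2.\tag{3.13}$$

Second, $h_t$ can be small only if the stored factors are aligned with $e$. Let $\chi=(\chi_{t-l},\dots,\chi_{t-1})^T$ and $a=X^TH_te$. The ridge identity for $X$ and (3.12) give $h_t\ge(1+\tau)\|a\|^2$ on $\mathcal E_t$. Since $A_te=e+X\chi$ and $X^TH_tX\preceq I$,

$$1=(e+X\chi)^TH_t(e+X\chi)\le h_t+2\sqrt{\frac{h_t}{1+\tau}}\,\|\chi\|+\|\chi\|^2.\tag{3.14}$$

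Every stored factor is deleted within $l$ steps. Put $\Sigma=h_{t+1}+\dots+h_{t+l}$. On $\mathcal E_t\cap\dots\cap\mathcal E_{t+l-1}$, summing (3.13) gives $\|\chi\|^2\le(1+\tau^{-1})\Sigma$. Then (3.14) yields

$$1\le h_t+2\sqrt{h_t\Sigma/\tau}+(1+\tau^{-1})\Sigma\le(1+\tau^{-1/2}+\tau^{-1})(h_t+\Sigma).$$

This event has probability at least $1-l\varepsilon$, which proves (3.10).

For (3.11), put $r=M/\sqrt\beta\ge1$. If $\tau\ge1/r$, then $1+\tau^{-1/2}+\tau^{-1}\le3r$, and (3.10) suffices. If $\tau<1/r$, Lemma 2.1 and Jensen's inequality give, for every $j>2l$,

$$\mathbb Eh_j\ge\frac1{1+l\omega M^2}=\frac1{1+l\tau r^2}\ge\frac1{1+lr}.\qquad∎$$

*Remarks.* Theorem 3.5 applies along the actual optimization trajectory, with a changing Fisher and any step sizes. Some condition like Assumption 2 is necessary. If $l=1$ and $v_t\equiv e$, then $h_{t+1}=1/(1+\omega h_t)$, whose limit has order $\omega^{-1/2}$ for large $\omega$.

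## 4. Comparison on least squares

**4.1. Setup.** Let $F(\theta)=\frac12\theta^TB\theta$, with stochastic gradient $B\theta+B^{1/2}\epsilon_t$. The vectors $\epsilon_t\sim N(0,I)$ and $v_t\sim N(0,B)$ are all independent. After centering and scaling, this is Gaussian linear regression with a fixed design and fresh responses at each iteration.

We fix $\theta_1$ and use the schedule $\eta_t=\eta_1T_1/(T_1+t-1)$ of [9]. The optimally tuned risk constant is

$$R=\inf_{\eta_1,T_1>0}\ \liminf_{T\to\infty}\ 2T\,\mathbb EF(\theta_T).$$

For reference, the exact natural gradient with $\eta_t=1/t$ achieves the value $n$ for every $B$.

**Lemma 4.1.** *Fix $s$, and let $J_t=sB^{1/2}V_t^{-1}B^{1/2}$ with $V_t=\tilde V_t$ or $V_t=\hat V_t$. Then $J_t$ converges in law to a matrix $J$ with mean $\bar J\succ0$, and*

$$\frac{\kappa(\bar J)}4\le R\le\frac{\mathbb E\|J\|_F^2}{\lambda_{\min}(\bar J)^2}.$$

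The proof is in Appendix D.

**4.2. Separation at equal memory.**

**Theorem 4.2.** *Let $B=\operatorname{diag}(\lambda I_k,I_{n-k})$ with $\lambda\ge1$, $1\le k\le l-4$, and $n\ge2l+2$. There are constants $c,C>0$, depending only on $n$ and $l$, such that*

$$\limsup_{s\to0}R_{\rm window}\le C,\qquad\liminf_{s\to0}R_{\rm QNG}\ge\frac{(k+2)\,\lambda}{16(l+1)},\qquad\inf_{0<s<1}R_{\rm QNG}\ge c\sqrt\lambda.$$

*Proof.* For QNG, let $\bar H_s=\lim_t\mathbb EH_t$. Lemma 4.1 gives $R_{\rm QNG}\ge\kappa(\bar H_sB)/4$. By Theorem 3.2, $\bar H_s\to\bar H$ as $s\to0$, so (3.9) proves the second claim.

For the third claim, use Lemma 3.4(a) with $\mu=1$ and $\varepsilon=1/(2l)$. Then (3.11) with $M^2=\max\{n,\beta\}\lambda$ gives $4c\lambda^{-1/2}I\preceq\bar H_s\preceq I$ for all $s$ and some $c=c(n,l)>0$. Hence $\kappa(\bar H_sB)\ge4c\sqrt\lambda$.

For the window, write the stored scores as $B^{1/2}G$ with $G$ standard Gaussian. As $s\to0$, $J$ converges boundedly to the matrix $J_0$ defined by

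$$y^TJ_0y=\min_a\|B^{1/2}(y-Ga)\|^2.$$

Since $B\succeq I$, we have $\mathbb EJ_0\succeq\mathbb E(I-P_G)=(1-l/n)I\succeq I/2$.

Split $G$ and $y$ into their first $k$ rows, $G_1$ and $y_1$, and their remaining rows, $G_2$ and $y_2$. The choice $a=G_1^+y_1$ cancels the first $k$ coordinates, so

$$\|J_0\|\le1+\|G_2\|^2\operatorname{tr}\big[(G_1G_1^T)^{-1}\big].$$

The right side does not depend on $\lambda$. Each diagonal entry of $(G_1G_1^T)^{-1}$ is the reciprocal of a chi-squared variable with $l-k+1\ge5$ degrees of freedom. As $G_1$ and $G_2$ are independent, the bound is square integrable. Lemma 4.1 now gives the first claim. ∎

The separation already occurs with one spike and $l=5$, the default memory in [9].

## 5. Related work

He et al. [9] bound the eigenvalues of $\tilde V_t$ and use the bounds to study convergence. The closest subsequent work is that of Hao, Cao, and Mou [8]. They observe that $\tilde V_t$ is a multiple of the identity plus a matrix of rank at most $2l$. They argue that it misses the best low-rank approximation and propose a spectral replacement. Neither paper determines the law or the mean of the QNG preconditioner. A rank argument cannot give our barrier, because by Lemma 2.1 both (2.1) and (2.2) are corrections of rank at most $l$. Sliding windows can also be maintained at a cost linear in $n$; see Frantar, Kurtic, and Alistarh [6] and Draca, Matsubara, and Tran [4].

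Expected projections are central to randomized linear algebra. For i.i.d. sketches, Dereziński, Liang, Liao, and Mahoney [3] approximate the expected residual projection by a single resolvent $(I+\gamma B)^{-1}$ when the stable rank exceeds the sketch size. For determinantal sampling such a formula is exact [11]. Formula (1.3) is exact for every $B$, arises from a negative power of the volume, and contains an identity term that those formulas lack.

The recursion (3.1) is the incomplete orthogonalization of Saad [15], here driven by independent random vectors. The span of an i.i.d. Gaussian window has Chikuse's matrix angular central Gaussian law [2], with density proportional to $\Delta^{-n/2}$. Lemma 3.1 replaces $n$ by $n-l-1$; we know of no earlier derivation of this stationary law. Parity-dependent exponents like those in (3.8) appear in the work of Aoyagi and Watanabe [1] on a related Gaussian integral for reduced rank regression.

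Section 4 relies on standard tools. Lemma 4.1 adapts the classical variance formula of stochastic approximation [5], and related lower bounds for fixed preconditioners are given in [16]. The pseudoinverse argument for the window follows Halko, Martinsson, and Tropp [7].

## 6. Concluding remarks

Truncating the product in QNG gives a different estimator from truncating the moving average. In the Gaussian small-damping limit we have determined its law, its mean, and the polytope of possible mean spectra. The improvement in conditioning is at most $l+1$, even when a window of the same size achieves an unbounded improvement. This is compatible with the speedups over stochastic gradient descent reported in [9], since a factor of $l+1$ can be substantial.

The exact formulas are limit statements. At fixed damping we have the inequalities of Theorem 3.5, which recover $l+1$ when $\omega\beta$ is large and $l\varepsilon$ is small. We have not determined whether $\sqrt\lambda$ in the last claim of Theorem 4.2 can be replaced by $\lambda$.

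## Appendix A. Proof of Lemma 2.1

Let $N_j=L_{t-l}\cdots L_j$, with $N_{t-l-1}=I$. Then

$$N_j-N_{j-1}=x_jz_j^T,\qquad N_jN_j^T-N_{j-1}N_{j-1}^T=x_jx_j^T.$$

Sum over $j$ and use $N_{t-1}=A_t$ and $N_t=L_{t-l}A_{t+1}$. This gives the three identities.

By (2.3), $\sqrt\omega\,v_j=A_jp_j=L_{j-l}\cdots L_{t-l-1}x_j$, where the product is empty if $j=t$. Applying $L_i$ to a vector adds a multiple of $p_i$ and does not decrease the norm. The last two claims follow.

## Appendix B. Proof of Lemma 3.1

*Invariance.* Complete $U$ to an orthogonal matrix $[U,Q]$ and put $C=Q^TBQ$. In (3.1), $u=Qy$, where $y$ is the direction of an $N(0,C)$ vector. Integrating out the radius shows that $y$ has density

$$(\det C)^{-1/2}(y^TC^{-1}y)^{-(n-l)/2}$$

with respect to the uniform law on the sphere.

The matrix $C^{-1}$ is the Schur complement of $U^TB^{-1}U$ in $[U,Q]^TB^{-1}[U,Q]$. Hence $\det C=\Delta(U)\det B$ and $y^TC^{-1}y=\Delta([U,u])/\Delta(U)$. The transition density is therefore

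$$(\det B)^{-1/2}\,\Delta(U)^{(n-l-1)/2}\,\Delta([U,u])^{-(n-l)/2}.\tag{B.1}$$

If $U\sim\pi$, it follows that $[U,u]$ has density proportional to $\Delta^{-(n-l)/2}$ on $\mathbb V_{l+1}$. This law is invariant under right multiplication by orthogonal matrices. In particular, its last $l$ columns have the same law as its first $l$ columns, namely $\pi$.

*Convergence.* Let $\mathcal K_0$ be the kernel for $B=I$. The density (B.1) is bounded below, so $\mathcal K\ge\delta_1\mathcal K_0$ for some $\delta_1>0$.

For fixed $U$, the state after $2l$ steps is a smooth function of the inputs on an open set of full measure. We claim that this map is onto $\mathbb V_l$. Given a target $U''$, choose unit vectors $u_1',\dots,u_l'$ successively, with $u_i'$ orthogonal to

$$u_i,\dots,u_l,\qquad u'_1,\dots,u'_{i-1},\qquad u''_1,\dots,u''_i.$$

This is possible because there are $l+i\le2l<n$ constraints. The inputs $u'_1,\dots,u'_l,u''_1,\dots,u''_l$ pass through (3.1) unchanged, which proves the claim.

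By Sard's theorem, almost every target has a preimage at which the map is a submersion. Near such a target, $\mathcal K_0^{2l}(U,\cdot)$ dominates a positive multiple of the uniform measure. So the absolutely continuous part of $\mathcal K_0^{2l}(U,\cdot)$ has an almost everywhere positive density. This density exceeds some $\delta_2>0$ on a set of measure at least $3/4$. By rotational symmetry, $\delta_2$ does not depend on $U$.

Any two such sets overlap in measure at least $1/2$. Hence $\mathcal K^{2l}$ contracts total variation distance by the factor $1-\delta_1^{2l}\delta_2/2$, which proves uniform convergence.

## Appendix C. Proof of Lemma 3.4

(a) Condition on $\mathcal F_{t-l-1}$ and project onto a subspace of $\mathcal M^\perp$ of dimension $n-l-1$. In orthonormal coordinates, the projected scores form a matrix $C^{1/2}G$. Here $C\succeq\mu I$, and $G$ is standard Gaussian of size $(n-l-1)\times(l+1)$. Since $n\ge2l+2$, the smallest singular value of $G$ is almost surely positive. Take $\beta/\mu$ to be the $\varepsilon$-quantile of its square.

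(b) For $t-l\le j\le t$, write $\Pi v_j=f_j+g_j$, where $f_j$ is the projection onto

$$\Pi\mathcal M+\operatorname{span}\{\Pi v_{t-l},\dots,\Pi v_{j-1}\}.$$

This subspace is $\mathcal F_{j-1}$-measurable and has dimension at most $l+1+(j-t+l)$. So $D=\sum_j\|f_j\|^2$ satisfies $\mathbb ED\le\frac32(l+1)^2\mu$.

By Markov's inequality, with probability at least $1-\varepsilon$ we have $D\le\beta/8$ and $\|\Pi v_j\|^2\ge2\beta$ for all these $j$. The $g_j$ are orthogonal to one another and to $\Pi\mathcal M$. On this event,

$$\operatorname{dist}\Big(\sum_ja_jv_j,\mathcal M\Big)\ge\Big\|\sum_ja_jg_j\Big\|-\Big\|\sum_ja_jf_j\Big\|\ge\Big(\sqrt{\tfrac{15\beta}8}-\sqrt{\tfrac\beta8}\Big)\|a\|\ge\sqrt\beta\,\|a\|.$$

## Appendix D. Proof of Lemma 4.1

For $t>l$, $J_t$ is a function of a uniformly ergodic Markov chain, and $0\prec J_t\preceq B$. For the window, the state consists of the last $l$ scores. For QNG, the state is $(p_{t-l},\dots,p_{t-1})$. Since $\|p_j\|\le\sqrt\omega\|v_j\|$, from any start this chain lies in a fixed compact set after $l$ steps with probability at least $1/2$. Its $l$-step transition density is positive and continuous, so Doeblin's condition holds. In both cases $J_t$ converges in law, and its time averages converge to $\bar J$ in $L^2$, uniformly in the starting state.

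Put $\gamma_t=\eta_t/s$ and $g=\lim t\gamma_t=\eta_1T_1/s$. Let

$$\Phi_{T,t}=(I-\gamma_{T-1}J_{T-1})\cdots(I-\gamma_tJ_t).$$

The vector $\vartheta_t=B^{1/2}\theta_t$ satisfies $\vartheta_{t+1}=(I-\gamma_tJ_t)\vartheta_t-\gamma_tJ_t\epsilon_t$. By independence,

$$2\,\mathbb EF(\theta_T)=\mathbb E\|\Phi_{T,1}\vartheta_1\|^2+\sum_{t<T}\gamma_t^2\,\mathbb E\|\Phi_{T,t+1}J_t\|_F^2.\tag{D.1}$$

If $T\to\infty$ and $t/T\to x\in(0,1)$, then $\Phi_{T,t}$ is bounded and

$$\Phi_{T,t}\to x^{g\bar J}\quad\text{in }L^2,\text{ uniformly in the state at time }t.\tag{D.2}$$

To see this, cut $[t,T)$ into $N$ nearly equal blocks. On a block $[t',t'')$ the product is $I-\gamma_{t'}\sum_jJ_j+O(N^{-2})$. By the convergence of time averages, this equals $(t'/t'')^{g\bar J}+O(N^{-2})+o(1)$ in $L^2$. Multiply the blocks, let $T\to\infty$, and then let $N\to\infty$.

Work in an eigenbasis of $\bar J$, and let $\nu_i$ be the eigenvalues of $g\bar J$. Write $T$ times the sum in (D.1) as an integral over $x$, with $t=\lceil xT\rceil$. Fatou's lemma and (D.2) give

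$$\liminf_{T\to\infty}2T\,\mathbb EF(\theta_T)\ge g^2\sum_i(\mathbb EJ^2)_{ii}\int_0^1x^{2\nu_i-2}\,dx.\tag{D.3}$$

By Jensen's inequality, $g^2(\mathbb EJ^2)_{ii}\ge\nu_i^2$. If $\nu_{\min}\le1/2$, the right side of (D.3) is infinite. Otherwise it is at least $\nu_{\max}^2/(2\nu_{\max}-1)\ge\nu_{\max}/2\ge\kappa(\bar J)/4$. This proves the lower bound.

For the upper bound, choose $g=1/\lambda_{\min}(\bar J)$, so that every $\nu_i\ge1$. By (D.2), $\mathbb E[\|\Phi_{2t,t}\|^2\mid\mathcal F_{t-1}]\le2^{-3/2}$ for all large $t$. Iterating over dyadic blocks gives $\mathbb E\|\Phi_{T,t}\|^2\le C'(t/T)^{3/2}$, with $C'$ independent of $t$ and $T$.

The first term of (D.1) is therefore $o(1/T)$, and the integrand leading to (D.3) is dominated by a multiple of $x^{-1/2}$. So (D.3) holds with equality. Its right side is at most $g^2\,\mathbb E\|J\|_F^2$, as required.

## References

[1] M. Aoyagi and S. Watanabe, *Stochastic complexities of reduced rank regression in Bayesian estimation*, Neural Networks, 18 (2005), pp. 924–933.

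[2] Y. Chikuse, *The matrix angular central Gaussian distribution*, J. Multivariate Anal., 33 (1990), pp. 265–274.

[3] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, arXiv:2006.10653, 2020.

[4] D. Draca, T. Matsubara, and M.-N. Tran, *Inversion-free natural gradient descent on Riemannian manifolds*, arXiv:2604.02969, 2026.

[5] V. Fabian, *On asymptotic normality in stochastic approximation*, Ann. Math. Statist., 39 (1968), pp. 1327–1332.

[6] E. Frantar, E. Kurtic, and D. Alistarh, *M-FAC: Efficient matrix-free approximations of second-order information*, in Advances in Neural Information Processing Systems 34, 2021.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[8] Y. Hao, Y. Cao, and L. Mou, *Ginger: An efficient curvature approximation with linear complexity for general neural networks*, arXiv:2402.03295, 2024.

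[9] X. He, Z. Zheng, Y. Zhou, and C. Chen, *QNG: A quasi-natural gradient method for large-scale statistical learning*, SIAM J. Optim., 32 (2022), pp. 228–255.

[10] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[11] M. Mutný, M. Dereziński, and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, in Proceedings of AISTATS, 2020.

[12] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973), pp. 335–343.

[13] R. Rado, *An inequality*, J. London Math. Soc., 27 (1952), pp. 1–6.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] Y. Saad, *Variations on Arnoldi's method for computing eigenelements of large unsymmetric matrices*, Linear Algebra Appl., 34 (1980), pp. 269–295.

[16] S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini, *On-average stability of multipass preconditioned SGD and effective dimension*, arXiv:2603.11989, 2026.
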